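# A Direct Proof of Window Graph Minimality for Time Series Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation-based causal discovery relies on the fact that every ordering of the variables induces a minimal Markovian graph. Castillo Mansilla and Ninad (2026) established this for stationary window graphs of time series, by reduction to the Verma–Pearl theorem on d-separation. In this paper we prove their theorem directly from the graphoid axioms, in three short steps. The proof needs no d-separation, auxiliary graph, case analysis or cited result. It also shows that the induced graph is contained in every Markovian stationary graph that follows the ordering. As a separate application, we derive the soundness of their algorithm TS-BOSS, replacing the appeal to Meek's conjecture by a sorting argument.

## 1 Introduction

Many methods for learning causal structure search over orderings of the variables instead of directed acyclic graphs (DAGs). They are justified by *subgraph minimality*: each ordering induces a DAG that is Markovian and has no edge to spare (Verma and Pearl, 1990a; Raskutti and Uhler, 2018).

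For time series, the graph must also repeat over time. Castillo Mansilla and Ninad (2026), henceforth CN, select parents for the last slice of a time window and copy the resulting edges to the earlier slices. Their Theorem 5 states that this graph has the window Markov property and is minimal among stationary graphs. It underlies TS-BOSS, their time series version of best order score search (Andrews et al., 2023).

In this work, we give a direct proof of that theorem under the same hypotheses (Theorem 3). Fix a vertex $v$. We first *shrink* its conditioning set from all its predecessors to its parents. We then *grow* the set of which it is independent from its predecessors to all its non-descendants. Each growing step is an instance of the shrinking statement at a later vertex, and minimality is the converse of that statement. We then use the theorem to derive the soundness of TS-BOSS (Lemma 4).

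Section 2 compares our argument with earlier ones, and Section 3 fixes the setting. Section 4 states the results and Section 5 concludes. The proofs are in Appendix A.

## 2 Related work

CN construct a second, static DAG from the permutation, compare it with the window graph, and invoke Theorem 2 of Verma and Pearl (1990a). Written out, this route has three further ingredients:

1. The pairwise rule that defines the parents makes each vertex independent of its other predecessors (Pearl, 1988; Lam et al., 2022, Lemma A.4).
2. Every d-separation is then an independence. Verma and Pearl prove this by induction, with four cases and an analysis of active paths.
3. The parents of a vertex d-separate it from its other non-descendants.

Lauritzen et al. (1990) replace active paths by moral graphs, but also pass through the global Markov property. The textbook argument by factorization (Lauritzen, 1996) needs densities and does not cover abstract graphoids.

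We keep the first ingredient, which is the classical description of the Markov boundary in a graphoid, and prove it in a few lines. One paragraph then replaces the static DAG and the other two ingredients. Its contraction step occurs, in more general form, inside case 2 of the Verma–Pearl induction. The simplification is that, along the non-descendants of one vertex, this step suffices by itself. We know of no published proof arranged in this way, although the static implication is classical.

For the second phase of TS-BOSS, CN use Meek's conjecture, proved by Chickering (2002). We use adjacent swaps in a permutation instead. Such swaps were studied by Bouckaert (1992). Matzkevich and Abramson (1993) sort a DAG towards a target order, adding edges so that each reversal becomes covered. Their method was corrected by Peña (2011), who also connects it with Meek's conjecture. Our sort runs in the opposite direction, towards the true DAG, and meets only edges that are already covered.

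## 3 Window Graphs and TS-BOSS

### 3.1 Preliminaries and Problem Setup

Let $\mathbf S_{\mathcal W}=\{X^i_s: i\in[m],\ t-\tau_{\max}\le s\le t\}$ be the variables in a time window. The set $\mathbf X_t=\{X^1_t,\dots,X^m_t\}$ is the *contemporaneous slice*, and the other variables are *lagged*. We denote vertices by $u,v,w,x$ and identify them with singletons.

A *graphoid* $P_{\mathcal W}$ is a relation $A\perp B\mid Z$ on disjoint subsets of $\mathbf S_{\mathcal W}$ that holds whenever $B=\emptyset$ and satisfies:

- *Symmetry:* $A\perp B\mid Z$ implies $B\perp A\mid Z$.
- *Decomposition:* $A\perp B\cup C\mid Z$ implies $A\perp B\mid Z$.
- *Weak union:* $A\perp B\cup C\mid Z$ implies $A\perp C\mid Z\cup B$.
- *Contraction:* $A\perp B\mid Z$ and $A\perp C\mid Z\cup B$ imply $A\perp B\cup C\mid Z$.
- *Intersection:* $A\perp B\mid Z\cup C$ and $A\perp C\mid Z\cup B$ imply $A\perp B\cup C\mid Z$.

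For $A\subseteq B$, we abbreviate $v\perp B\setminus A\mid A$ to $v\perp B\mid A$.

A *stationary graph* is a DAG on $\mathbf S_{\mathcal W}$ with no edge pointing back in time, in which two vertices are joined as $X^j_{s-\tau}\to X^i_s$ exactly when $X^j_{t-\tau}\to X^i_t$. Any choice of edges into $\mathbf X_t$ without a cycle extends to a unique stationary graph, since a cycle in the extension would lie within one slice.

We write $\mathrm{Pa}_{\mathcal H}(v)$ for the parents of $v$ in $\mathcal H$, and $\mathrm{Nd}_{\mathcal H}(v)$ for its non-descendants, excluding $v$. Inclusion of graphs means inclusion of edge sets.

A permutation $\pi$ of $\mathbf S_{\mathcal W}$ is *admissible* if time indices never decrease along it. The set of vertices before $v$ is $\mathrm{Pre}(v)$. A stationary graph $\mathcal H$ *follows* $\pi$ if $\mathrm{Pa}_{\mathcal H}(v)\subseteq\mathrm{Pre}(v)$ for every $v\in\mathbf X_t$.

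### 3.2 Overview of TS-BOSS

This subsection is needed only for Lemma 4. Repeating the edges of a stationary graph over all times gives a time series DAG (ts-DAG). Two stationary graphs are *equivalent* if their ts-DAGs have the same adjacencies and v-structures. CN represent an equivalence class by a partially directed graph, its *ts-MPDAG*.

TS-BOSS scores the parent sets of the vertices in $\mathbf X_t$ and has two phases.

**First phase.** A search over admissible permutations ends at some $\pi$. For each $v\in\mathbf X_t$, vertices of $\mathrm{Pre}(v)$ are added as parents while some addition raises the score. Parents are then removed while some removal raises it.

**Second phase.** CN describe the backward equivalence search TS-BES by analogy with the static case, and we spell it out as follows. A step takes a member of the current class and an edge into $\mathbf X_t$ whose deletion raises the score. It deletes that edge with its time shifts and moves to the class of the result. The search stops when no such step exists.

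## 4 Theoretical Results

The next two definitions are those of CN, in our notation.

**Definition 1 (Permutation-induced window graph).** For a graphoid $P_{\mathcal W}$ and an admissible $\pi$, let $\mathcal G^\pi_{\mathcal W}$ be the stationary graph in which each $v\in\mathbf X_t$ has the parent set
$$\mathrm{Pa}_\pi(v)=\{u\in\mathrm{Pre}(v):\ v\not\perp u\mid \mathrm{Pre}(v)\setminus u\}.$$

**Definition 2 (Window Markov property and minimality).** A stationary graph $\mathcal H$ is *window Markov* if $v\perp\mathrm{Nd}_{\mathcal H}(v)\mid\mathrm{Pa}_{\mathcal H}(v)$ for every $v\in\mathbf X_t$. It is *window subgraph minimal* if, in addition, none of its proper stationary subgraphs is window Markov.

**Theorem 3 (Window graph minimality).** *Let $P_{\mathcal W}$ be a graphoid and $\pi$ an admissible permutation. A stationary graph $\mathcal H$ that follows $\pi$ is window Markov if and only if $\mathcal G^\pi_{\mathcal W}\subseteq\mathcal H$. In particular, $\mathcal G^\pi_{\mathcal W}$ is window Markov and window subgraph minimal.*

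The last sentence is Theorem 5 of CN. It requires neither faithfulness, nor densities, nor time invariance of the graphoid.

For the application to TS-BOSS we adopt the remaining assumptions of CN.

**Assumption 1 (Data-generating process).** The true ts-DAG $\mathcal G_{ts}$ has repeating edges with lags between $0$ and $\tau_{\max}$. Given its parents, each variable is independent of every finite set of its other non-descendants. Every conditional independence among finite sets is a d-separation in $\mathcal G_{ts}$ (faithfulness). The distribution on the window is a graphoid.

**Assumption 2 (Local consistency).** With probability tending to one, adding $u$ to a parent set $A$ of $v\in\mathbf X_t$ raises the score if $v\not\perp u\mid A$, and lowers it otherwise.

**Lemma 4 (Soundness of TS-BOSS).** *Under Assumptions 1 and 2, the following hold with probability tending to one.*

*(a) The first phase yields $\mathcal G^\pi_{\mathcal W}$ for its final permutation $\pi$. This graph is window Markov and window subgraph minimal.*

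*(b) Started from any window Markov stationary graph, TS-BES returns the ts-MPDAG of $\mathcal G_{ts}$.*

These are the window forms of Lemmas 6 and 7 of CN.

## 5 Conclusion and Outlook

Window graph minimality follows from one fact: a set of predecessors screens a vertex off from the others exactly when it contains the induced parents. One direction, applied along the permutation, gives the Markov property. The other gives minimality. Time order ensures that every vertex after a contemporaneous one is contemporaneous, and stationarity serves only to copy edges to the earlier slices. The argument may therefore also be useful for non-stationary models in which parents are selected separately for each slice.

## References

- B. Andrews, J. Ramsey, R. Sanchez-Romero, J. Camchong and E. Kummerfeld (2023). Fast scalable and accurate discovery of DAGs using the best order score search and grow-shrink trees. *NeurIPS*.
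- R. R. Bouckaert (1992). Optimizing causal orderings for generating DAGs from data. *UAI*. arXiv:1303.5392.
- I. G. Castillo Mansilla and U. Ninad (2026). Learning causal structure of time series using best order score search. arXiv:2603.05370.
- D. M. Chickering (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.
- D. M. Chickering (2002). Optimal structure identification with greedy search. *JMLR* 3, 507–554.
- W.-Y. Lam, B. Andrews and J. Ramsey (2022). Greedy relaxations of the sparsest permutation algorithm. *UAI*. arXiv:2206.05421.
- S. L. Lauritzen (1996). *Graphical Models*. Oxford University Press.
- S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks* 20, 491–505.
- I. Matzkevich and B. Abramson (1993). Deriving a minimal I-map of a belief network relative to a target ordering of its nodes. *UAI*. arXiv:1303.1473.
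- J. Pearl (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.
- J. M. Peña (2011). Finding consensus Bayesian network structures. *JAIR* 42. arXiv:1101.1715.
- G. Raskutti and C. Uhler (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat* 7, e183.
- T. Verma and J. Pearl (1990a). Causal networks: semantics and expressiveness. *Uncertainty in Artificial Intelligence 4*. arXiv:1304.2379.
- T. Verma and J. Pearl (1990b). Equivalence and synthesis of causal models. *UAI*.

## Appendix A. Proofs

### A.1 Theorem 3 (Window graph minimality)

*A stationary graph $\mathcal H$ that follows $\pi$ is window Markov if and only if $\mathcal G^\pi_{\mathcal W}\subseteq\mathcal H$. In particular, $\mathcal G^\pi_{\mathcal W}$ is window Markov and window subgraph minimal.*

**Proof.** Let $v\in\mathbf X_t$. A directed path from $v$ in $\mathcal H$ stays in $\mathbf X_t$ and so moves forward in $\pi$. Hence $\mathrm{Pre}(v)\subseteq\mathrm{Nd}_{\mathcal H}(v)$.

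*Step 1: Shrink.* For every $A\subseteq\mathrm{Pre}(v)$,
$$v\perp\mathrm{Pre}(v)\mid A\quad\Longleftrightarrow\quad \mathrm{Pa}_\pi(v)\subseteq A.\tag{1}$$
If the left side holds and $u\in\mathrm{Pre}(v)\setminus A$, weak union gives $v\perp u\mid\mathrm{Pre}(v)\setminus u$, so $u\notin\mathrm{Pa}_\pi(v)$. Conversely, the left side is trivial for $A=\mathrm{Pre}(v)$. If it holds for $A$ and $u\in A\setminus\mathrm{Pa}_\pi(v)$, then intersection with $v\perp u\mid\mathrm{Pre}(v)\setminus u$ gives it for $A\setminus u$. Such removals reach every $A\supseteq\mathrm{Pa}_\pi(v)$.

*Step 2: Grow.* Suppose $\mathcal G^\pi_{\mathcal W}\subseteq\mathcal H$. By (1), the statement
$$v\perp B\mid\mathrm{Pa}_{\mathcal H}(v)\tag{2}$$
holds for $B=\mathrm{Pre}(v)$. Add the remaining non-descendants of $v$ to $B$ in the order of $\pi$, and let $w$ be the next one. It comes after $v$, so $w\in\mathbf X_t$. Its parents precede it, and none is $v$ or a descendant of $v$, since $w$ is not a descendant of $v$. Thus
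$$\mathrm{Pa}_\pi(w)\subseteq\mathrm{Pa}_{\mathcal H}(w)\subseteq B\subseteq\mathrm{Pre}(w),$$
and (1) gives $w\perp\mathrm{Pre}(w)\mid B$. As $v\in\mathrm{Pre}(w)\setminus B$, decomposition and symmetry give $v\perp w\mid B$. Contraction now yields (2) for $B\cup w$. We end at $B=\mathrm{Nd}_{\mathcal H}(v)$, so $\mathcal H$ is window Markov.

*Step 3: Minimality.* Suppose $\mathcal H$ is window Markov. Decomposition gives $v\perp\mathrm{Pre}(v)\mid\mathrm{Pa}_{\mathcal H}(v)$, so $\mathrm{Pa}_\pi(v)\subseteq\mathrm{Pa}_{\mathcal H}(v)$ by (1). This holds for all $v\in\mathbf X_t$, so $\mathcal G^\pi_{\mathcal W}\subseteq\mathcal H$ by stationarity.

The last assertion follows because $\mathcal G^\pi_{\mathcal W}$ and all its stationary subgraphs follow $\pi$. ∎

### A.2 Lemma 4 (Soundness of TS-BOSS)

*With probability tending to one, (a) the first phase yields $\mathcal G^\pi_{\mathcal W}$, and (b) TS-BES leads from any window Markov stationary graph to the true ts-MPDAG.*

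Faithfulness is stated in terms of d-separation, so here we use four standard facts about finite DAGs. None was used for Theorem 3. Let $\mathrm{An}(T)$ consist of $T$ and its ancestors. The *moral graph* joins every two parents of a common child and drops all directions.

- **(F1)** For a probability distribution, the following are equivalent: given its parents, each vertex is independent of its predecessors in a given topological order; given its parents, each vertex is independent of its non-descendants; every d-separation is an independence (Lauritzen et al., 1990).
- **(F2)** A set $Z$ d-separates $u$ and $v$ exactly when it separates them in the moral graph of the subgraph induced on $\mathrm{An}(Z\cup\{u,v\})$ (Lauritzen et al., 1990).
- **(F3)** DAGs with the same adjacencies and v-structures have the same d-separations (Verma and Pearl, 1990b). Reversing a *covered* edge, that is, an edge $x\to v$ with $\mathrm{Pa}(x)=\mathrm{Pa}(v)\setminus x$, preserves acyclicity, adjacencies and v-structures (Chickering, 1995).
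- **(F4)** d-separation satisfies weak union (Pearl, 1988). This extends to finite sets in a ts-DAG, because each d-connection is witnessed by a finite subgraph.

**Proof.** There are finitely many score comparisons, so we may assume that all of them are as in Assumption 2. Let $\mathcal G_{\mathcal W}$ be the subgraph of $\mathcal G_{ts}$ induced on the window. It is window Markov by Assumption 1.

*Reduction to a finite DAG.* The order of the lagged vertices does not affect Definition 1, so we fix it for all permutations. For a stationary graph $\mathcal H$, let $\overline{\mathcal H}$ keep the edges into $\mathbf X_t$ and join all pairs of lagged vertices in this order.

The first condition of (F1) is trivial at the lagged vertices of $\overline{\mathcal H}$. Hence $\mathcal H$ is window Markov exactly when all d-separations of $\overline{\mathcal H}$ are independences. Moreover, $\mathcal H$ and $\mathcal K$ are equivalent exactly when $\overline{\mathcal H}$ and $\overline{\mathcal K}$ have the same adjacencies and v-structures. Indeed, by stationarity it suffices to compare colliders in $\mathbf X_t$, and the v-structures with two lagged parents are determined by the adjacencies. By (F3), the window Markov property is therefore shared by equivalent graphs.

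Put $\mathcal D=\overline{\mathcal G_{\mathcal W}}$. Let $u,v,Z$ be disjoint in the window, with $v\in\mathbf X_t$ and every lagged vertex in $Z\cup u$. Then
$$Z\text{ d-separates }u,v\text{ in }\mathcal D\iff u\perp v\mid Z\iff Z\text{ d-separates }u,v\text{ in }\mathcal G_{ts}.\tag{3}$$
The forward implications follow from (F1) and faithfulness. To close the circle, take a path from $u$ to $v$ in $\mathcal D$ that is d-connecting given $Z$. Its last lagged vertex, if any, points into $\mathbf X_t$ and is not a collider. That vertex is thus outside $Z$ and equals $u$. So the path, and the directed paths from its colliders to $Z$, use only edges into $\mathbf X_t$. The path is therefore d-connecting in $\mathcal G_{ts}$ too.

*Removing a parent.* Let $v\in\mathbf X_t$, $\mathrm{Pa}_\pi(v)\subseteq A\subseteq\mathrm{Pre}(v)$ and $u\in A$. Since $v\perp\mathrm{Pre}(v)\mid A$, contraction, decomposition and (1) give
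$$v\perp u\mid A\setminus u\iff v\perp\mathrm{Pre}(v)\mid A\setminus u\iff u\notin\mathrm{Pa}_\pi(v).\tag{4}$$

*Part (a).* When the additions for $v$ stop at a set $A$, we have $v\perp u\mid A$ for each $u\in\mathrm{Pre}(v)\setminus A$. By faithfulness, $A$ d-separates $v$ from all of $\mathrm{Pre}(v)\setminus A$ in $\mathcal G_{ts}$. By (F4) and (3), each such $u$ satisfies $v\perp u\mid\mathrm{Pre}(v)\setminus u$. Thus $\mathrm{Pa}_\pi(v)\subseteq A$. By (4), the removals end exactly at $\mathrm{Pa}_\pi(v)$, and Theorem 3 applies.

*Part (b).* Let $\mathcal H$ be window Markov and follow $\pi$. By Theorem 3 and (4), the deletions that raise its score are exactly those of edges outside $\mathcal G^\pi_{\mathcal W}$, and they preserve the window Markov property. Each step lowers the number of edges, so TS-BES stops at a class $\mathcal E$. No member of $\mathcal E$ admits such a deletion, which means that
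$$\mathcal H\in\mathcal E\text{ follows }\pi\quad\Longrightarrow\quad\mathcal H=\mathcal G^\pi_{\mathcal W}.\tag{5}$$
It remains to show that $\mathcal G_{\mathcal W}\in\mathcal E$.

Call a vertex *late* in $\pi$ if it is an ancestor in $\mathcal D$ of a vertex that precedes it. Choose $\mathcal H\in\mathcal E$ and a permutation $\pi$ that it follows, so that the sum of the positions of the late vertices is least.

Suppose that some vertex is late. Let $v$ be the first one, let $T=\mathrm{Pre}(v)$, and let $x$ be the last vertex of $T$. Lagged vertices are never late, so $v$ and its descendants lie in $\mathbf X_t$. One of these descendants precedes $v$, so $x\in\mathbf X_t$. In $\mathcal D$ we have:

- $v\in\mathrm{An}(T)$, because $v$ is late;
- $x$ has no child in $\mathrm{An}(T)$, because $x$ is not late.

We claim that the edge $x\to v$, if present in $\mathcal H$, is covered. Let $M$ be the moral graph of $\mathcal D$ restricted to $\mathrm{An}(T)=\mathrm{An}(T\cup v)$. Call two vertices *linked* if a walk in $M$ with no interior vertex in $T$ joins them. By (5), (3) and (F2), the parents of $v$ in $\mathcal H$ are the predecessors linked to $v$, and likewise for $x$.

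Assume that $x$ is linked to $v$, and let $u\in T\setminus x$. If $u$ is linked to $v$, joining the two walks at $v\notin T$ links $u$ to $x$. If $u$ is linked to $x$, join the two walks at $x$. Since $x$ has no child in $\mathrm{An}(T)$, its neighbors in $M$ are its parents in $\mathcal D$, and these are pairwise adjacent in $M$. The walk can therefore skip $x$, which links $u$ to $v$. This proves the claim.

Now swap $x$ and $v$ in $\pi$, and reverse $x\to v$ with its time shifts if it is present. By (F3), we obtain a member of $\mathcal E$ that follows the new admissible permutation. The vertex $x$ does not become late, since it is not an ancestor of $v\in\mathrm{An}(T)$. The vertex $v$ moves one place earlier, and all other vertices keep their predecessors. The sum of the positions of the late vertices has decreased, a contradiction.

Hence no vertex is late, and $\mathcal G_{\mathcal W}$ follows $\pi$. Theorem 3 gives $\mathcal G^\pi_{\mathcal W}\subseteq\mathcal G_{\mathcal W}$. Faithfulness gives the reverse inclusion, since adjacent vertices are never d-separated. Thus $\mathcal G_{\mathcal W}=\mathcal G^\pi_{\mathcal W}=\mathcal H\in\mathcal E$. ∎
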